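\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage[round, comma]{natbib}
\usepackage{hyperref}
\usepackage{times}

\def\eps{\epsilon}
\def\E{\mathbb{E}}
\def\reals{\mathbb{R}}
\def\moo{\{-1,1\}}
\def\F{\mathcal{F}}
\def\opt{\operatorname{opt}}
\def\falsep{\operatorname{false}_+}
\def\falsen{\operatorname{false}_-}
\DeclareMathOperator{\OR}{OR}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\title{Distribution-Independent Reliable Learning of Arbitrary Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study halfspaces over the Boolean cube in the \emph{reliable agnostic} model,
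where a learner must almost entirely avoid one kind of error and must match, on
the other kind, the best concept that avoids the first kind altogether. Kanade
and Thaler (2014) learned majorities in this model in time
$2^{\tilde O(\sqrt n)}$ under every distribution. They also proved that their
method, one-sided polynomial approximation, needs degree $\Omega(n)$ for general
halfspaces. The best bound known for general halfspaces has been
$2^{O(n/\log\log n)}$, which comes from a recent agnostic learner.

We show that \emph{all} halfspaces over the cube, with no restriction on weights
or margin, can be fully reliably learned to error $\eps\ge 2^{-n}$ in time
$2^{O(\sqrt{n\log n\log(1/\eps)})}$. Disjunctions of $m$ arbitrary halfspaces can
be positive reliably learned within the same bound, with $m/\eps$ in place of
$1/\eps$. In particular, intersections of polynomially many arbitrary halfspaces
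over the cube are PAC learnable in time $2^{O(\sqrt n\log n)}$. Our algorithm
uses no polynomial approximations. It applies to any class that has a consistency
algorithm and cuts out few subsets of a given small size from every point set. It
also gives a tradeoff between sample complexity and running time.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A classifier that approves transactions without review, or clears a part for use
in an aircraft, is useful only if its approvals can be trusted. Missing some good
cases is tolerable, while approving bad ones is not. \citet{KKM} formalized such
tasks as \emph{reliable agnostic learning}. Nothing is assumed about the
distribution of examples or of labels. A \emph{positive reliable} learner must
have false positive rate at most $\eps$, and its false negative rate must be
within $\eps$ of that of the best concept with no false positives.
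\emph{Negative reliable} learning exchanges the two labels. A \emph{fully
reliable} learner may abstain. It must almost never be wrong, and must abstain
about as rarely as the class allows.

\citet{KT} showed that a class with one-sided approximating polynomials of degree
$d$ and moderate weight is reliably learnable in time $n^{O(d)}$. They
constructed such polynomials, of degree $\tilde O(\sqrt{W\log(1/\eps)})$, for
halfspaces with integer weights of total magnitude $W$. For majorities this gives
time $2^{\tilde O(\sqrt{n\log(1/\eps)})}$. The bound is trivial once $W\ge n^2$,
whereas a halfspace may need weight $2^{\Theta(n\log n)}$ \citep{Hastad}. Better
polynomials cannot close this gap: Kanade and Thaler proved that some halfspace
has one-sided approximate degree $\Omega(n)$.

\subsection{Our Contributions}

We remove the dependence on the weights altogether. The quantity that governs our
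algorithm is the number of \emph{$t$-sets} of a class, that is, the largest number
of $t$-element subsets that its concepts can cut out of a finite sequence of
points. Our general result (Theorem~\ref{thm:main}) says that a class with at most
$K$ $t$-sets is positive reliably learnable from $tK^{1/t}\poly(1/\eps)$ examples,
using $(1/\eps)^{O(t)}$ calls to an algorithm that checks whether a labeled sample
is consistent with the class. For halfspaces over the cube, consistency is a linear
program, and a classical argument of \citet{Chow} gives $K\le(t+1)^n$ whatever the
weights are. The two costs balance when $t$ is about $\sqrt n$.

We obtain the following algorithms over the $n$-dimensional Boolean cube. They
work under every distribution and for halfspaces with arbitrary real weights. In
this overview the confidence is constant, $m\geq 2$, and $m/\eps\le 2^n$.
\begin{itemize}
\item A $2^{O(\sqrt{n\log n\log(1/\eps)})}$ time algorithm for positive, negative
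and fully reliable learning of halfspaces.
\item A $2^{O(\sqrt{n\log n\log(m/\eps)})}$ time algorithm for positive reliable
learning of disjunctions of $m$ halfspaces, and for negative reliable learning of
conjunctions of $m$ halfspaces.
\item A $2^{O(\sqrt{n\log n\log m})}\poly(1/\eps)$ time algorithm for PAC learning
intersections of $m$ halfspaces.
\item For $\sqrt{n\log n\log(m/\eps)}\le d\le n$, algorithms for these reliable
learning problems with running time $2^{O(d)}$ and sample complexity
$n^{O(n\log(m/\eps)/d)}$.
\end{itemize}
The first three bounds also hold over the grid $\{0,\dots,B\}^n$, with
$\log(Bn)$ in place of $\log n$. We complement them with a statistical query
lower bound (Theorem~\ref{thm:sq}). For small $\eps$, its exponent is within a
factor $O(\sqrt{\log n})$ of ours on the cube, and within a constant factor when
$B\ge n$.

Here is the idea of the algorithm. Draw a large sample, and call a set of points
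\emph{feasible} if some concept contains it and avoids all the negative examples
in the sample. When there are few $t$-sets, $t$ fresh negative examples are
almost never feasible. Now draw a second, small sample, and let $Z(S)$ count the
ways of extending a set $S$ to a feasible set by negative examples from it. Only
extensions of size less than $t$ occur. Hence $Z$ can be computed by enumeration,
and it is at most $(1/\eps)^{O(t)}$. We guess $O(t)$ points $S$ of the target
concept, and label $x$ positive if $Z(S\cup\{x\})$ is not much smaller than
$Z(S)$. Points of the target can cause only $O(t)$ large drops, because they never
take $Z$ below $1$. A fresh negative example almost always causes a large drop,
because small extensions cannot all contain many different points.

\subsection{Related Work}
\label{sec:related}

\citet{KKM} reduced reliable learning to agnostic learning. \citet{EH} recently
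gave an agnostic learner for arbitrary halfspaces over the cube, and for many
compositions of them, that runs in time $2^{O(n/\log\log n)}$. To our knowledge,
this was the best bound both for reliably learning an arbitrary halfspace over the
cube and for PAC learning an intersection of polynomially many. We lower the
exponent to $\tilde O(\sqrt n)$ for both problems. We make no claim about agnostic
learning. Under Gaussian marginals much faster reliable learners are known
\citep{DRZ, DIKM}.

\citet{APS} PAC learn any function of $m$ halfspaces over $\reals^n$ in time
$2^{\sqrt n(\log n)^{O(m)}}$, which is subexponential only for
$m=O(\log n/\log\log n)$. For intersections of two halfspaces, \citet{Lu} improved
this to $2^{O(\sqrt n)}$. Both results assume noiseless labels. Neither is confined
to a grid, and for $m=2$ Lu's exponent is smaller than ours by a factor of
$\sqrt{\log n}$.

The closest work in technique is that of \citet{PV}. They PAC learn intersections
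of $m$ halfspaces with margin $\rho$ in time
$2^{O(\sqrt{n\log(1/\rho)\log m})}$, up to polynomial factors. For weights of
magnitude $W$ over the cube, this is $2^{O(\sqrt{n\log(nW)\log m})}$, which is
trivial for $W\ge2^n$. Their weak learner draws many examples of one label,
guesses a few examples of the other label that are cut off by a single halfspace,
and samples a random consistent halfspace. We use the same unbalanced pair of
samples, and a similar covering loop. Their weak learner appears to adapt to the
reliable setting as well, but its analysis compares volumes in the space of
weight vectors, and so it needs a margin. Our contribution is to replace volume by
the count $Z$, whose range does not depend on the weights, and to predict from
ratios of these counts.

Some other ingredients are classical. Theorem~\ref{thm:chow} is the uniqueness
argument of \citet{Chow}, applied to a sample. The leave-one-out symmetry in
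Lemma~\ref{lem:neg} is in the style of \citet{HLW}. Describing a set by a short
fingerprint, each element of which lowers a potential, is familiar from the
container method \citep{BMS, ST}. Our lower bound adapts the quadratic encoding of
\citet{KS}, who proved a $2^{\Omega(\sqrt n)}$ statistical query bound for
intersections of $\sqrt n$ halfspaces; see also \citet{Tiegel}.

\subsubsection*{Organization}

Section~\ref{sec:prelim} defines the learning models and $t$-sets.
Section~\ref{sec:alg} proves the general learning theorem, and
Section~\ref{sec:halfspaces} applies it to halfspaces. Section~\ref{sec:tradeoff}
gives the tradeoff between time and samples. Section~\ref{sec:limits} contains the
lower bound and explains why the method stops short of real inputs.
Section~\ref{sec:discussion} lists open questions.

\section{Preliminaries and Definitions}
\label{sec:prelim}

The instance space is $X=\{0,1,\dots,B\}^n$, with $n\ge2$ and $B\ge 1$. The case
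$B=1$ is the Boolean cube. An affine change of variables turns it into $\moo^n$
and preserves halfspaces. We identify a function $h:X\to\moo$ with the set
$h^{-1}(1)$, so disjunctions are unions and conjunctions are intersections. For a
concept class $C$, let $\OR_m(C)$ be the class of unions of at most $m$ concepts
of $C$, including the empty union.

A \emph{halfspace} is a set $\{x\in X:\ell(x)>0\}$, where $\ell$ is an affine
function with real coefficients. Since $X$ is finite, the complement of a
halfspace is a halfspace.

\subsection{Reliable Learning}

The learner receives independent examples from an arbitrary distribution $D$ on
$X\times\moo$. For $A\subseteq X$, write
\[
D_+(A)=\Pr_{(x,y)\sim D}[x\in A,\ y=+1],\qquad
D_-(A)=\Pr_{(x,y)\sim D}[x\in A,\ y=-1].
\]
The two error rates of $h$ are $\falsep(h)=D_-(h)$ and
$\falsen(h)=D_+(X\setminus h)$.

\begin{definition}[Positive and Negative Reliable Learning \citep{KKM}]
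An algorithm positive reliably learns $C$ if, for all $D$, $\eps$ and $\delta$,
with probability at least $1-\delta$ its output $h$ satisfies
\begin{enumerate}
\item $\falsep(h)\le\eps$, and
\item $\falsen(h)\le\opt^++\eps$, where
$\opt^+=\min\{\falsen(c):c\in C,\ \falsep(c)=0\}$.
\end{enumerate}
Negative reliable learning is defined by exchanging $\falsep$ and $\falsen$.
\end{definition}

\begin{definition}[Fully Reliable Learning \citep{KKM}]
An algorithm fully reliably learns $C$ if, for all $D$, $\eps$ and $\delta$, with
probability at least $1-\delta$ its output $h:X\to\{-1,?,+1\}$ satisfies
\begin{enumerate}
\item $\Pr[h(x)=-y]\le\eps$, and
\item $\Pr[h(x)={?}]\le\Pr[c_+(x)\ne c_-(x)]+\eps$ for all $c_+,c_-\in C$ with
$\falsep(c_+)=\falsen(c_-)=0$.\footnote{The wording in \citet{KT} asks only that
the pair be correct wherever its two members agree. We make explicit that $c_+$ is
positive reliable and $c_-$ is negative reliable. These are the pairs handled by
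the reduction to one-sided learning, on which their result and ours both rest.}
\end{enumerate}
\end{definition}

In PAC learning the labels are given by a concept of $C$, and the goal is
$\Pr[h(x)\ne y]\le\eps$.

\subsection{Consistency and $t$-Sets}

A \emph{consistency algorithm} for $C$ takes two finite lists of points, and
decides whether some $c\in C$ contains every point of the first list and no point
of the second.

\begin{definition}[$t$-Sets]
Let $z_1,\dots,z_r\in X$, with repetitions allowed. A set $I\subseteq[r]$ of size
$t$ is a \emph{$t$-set} of this sequence if $I=\{i:z_i\in c\}$ for some $c\in C$.
We say that $C$ \emph{has at most $K$ $t$-sets} if no finite sequence, of any
length, has more than $K$ of them.
\end{definition}

\subsection{Additional Notation and Standard Bounds}

Logarithms are to base $2$, and $[r]=\{1,\dots,r\}$. We assume throughout that
$0<\eps,\delta\le1/2$ and that $m,t,K$ are positive integers. The notation
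$\tilde O$ hides polylogarithmic factors. We use the bound
$\sum_{i\le k}\binom ri\le(er/k)^k$ for $1\le k\le r$, and the following forms of
the Chernoff and Hoeffding inequalities.

\begin{fact}
\label{fact:chernoff}
(a) A binomial variable with mean at least $2s$ is less than $s$ with probability
at most $e^{-s/4}$. (b) For any $F$ fixed events, $O(\lambda^2\log(F/\delta))$
independent examples suffice to estimate all their probabilities to within
$1/\lambda$, with probability at least $1-\delta$.
\end{fact}

\section{Learning Algorithms}
\label{sec:alg}

In this section $C$ is any class with at most $K$ $t$-sets.
Section~\ref{sec:list} builds a list of rules, one of which is likely to cover much
of a reliable concept while making few false positive errors.
Section~\ref{sec:main} combines such rules into a reliable learner.

\subsection{A Simple Procedure for Generating Candidate Rules}
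\label{sec:list}

The procedure is given in Fig.~\ref{fig:list}. Every subset of a feasible set is
feasible, so $Z(S)$ cannot increase when points are added to $S$. Since
$\lambda\ge6>2e$, the number of sets $T$ examined in computing $Z(S)$ is at most
\begin{equation}
\label{eq:range}
(eq/t)^t=(2e\lambda^2)^t\le\lambda^{3t}.
\end{equation}
Thus $Z(S)\le\lambda^{3t}$, and membership in $R_S$ can be decided with
$2\lambda^{3t}$ calls to a consistency algorithm. The list has at most
$(2e\lambda)^s=\lambda^{O(t)}$ rules.

If $c\in C$ has $D_-(c)=0$, then with probability $1$ it avoids all negative
examples of $N$. In that case every $S\subseteq c$ is feasible, and taking
$T=\emptyset$ shows that $Z(S)\ge1$.

\begin{figure}[t]
\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Input}: An integer $\lambda\ge6$ and access to examples from $D$.
Put
\[
q=2t\lambda^2,\qquad M=(q+1)\lambda\lceil K^{1/t}\rceil,\qquad s=24t.
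\]
\begin{enumerate}
\item Draw a sample $N$ of $M$ labeled examples. Call $A\subseteq X$
\emph{feasible} if some $c\in C$ contains $A$ and contains no point that occurs in
$N$ with label $-1$.
\item Draw a sample $Q=\langle(x_i,y_i)\rangle_{i=1}^q$. Call a set $T$ of indices
\emph{negative} if $y_i=-1$ for all $i\in T$, and write $x_T=\{x_i:i\in T\}$. For
$S\subseteq X$ define
\begin{align*}
Z(S)&=\bigl|\{T\subseteq[q]:\ |T|<t,\ T\text{ is negative},\ S\cup x_T
\text{ is feasible}\}\bigr|,\\
R_S&=\{x\in X:\ Z(S\cup\{x\})\ge Z(S)/\lambda\}.
\end{align*}
\item Draw a sample $P$ of $2s\lambda$ labeled examples. For every choice of
fewer than $s$ examples of $P$, output the rule $R_S$, where $S$ is the set of
their points. The rule is represented by $(N,Q,S)$.
\end{enumerate}
\end{minipage}}
\end{center}
\caption{\label{fig:list}Algorithm: Generating Candidate Rules}
\end{figure}

\begin{lemma}
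\label{lem:neg}
Let $c\in C$ satisfy $D_-(c)=0$, and fix $S\subseteq c$. Then
$\E_{N,Q}[D_-(R_S)]\le2/\lambda$.
\end{lemma}

\begin{proof}
Draw one more independent example $(x_{q+1},y_{q+1})$. The expectation in the lemma
equals
\[
\Pr[\,y_{q+1}=-1\text{ and }x_{q+1}\in R_S\,].
\]
Let $G$ be the event that there is no negative $T\subseteq[q+1]$ of size $t$ for
which $x_T$ is feasible.

We first show that $G$ is likely. Fix $T\subseteq[q+1]$ of size $t$, and consider
the $M+t$ examples consisting of $N$ and those indexed by $T$. Call a set of $t$ of
these $M+t$ positions \emph{isolated} if it is a $t$-set of the subsequence formed
by the negative examples. For every outcome, at most $K$ sets are isolated. The
examples are i.i.d., so all $\binom{M+t}{t}$ sets of positions are equally likely
to be isolated. Moreover, $T$ is isolated exactly when $T$ is negative and $x_T$ is
feasible. A union bound over $T$ gives
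\begin{equation}
\label{eq:G}
\Pr[\neg G]\le\binom{q+1}{t}\frac{K}{\binom{M+t}{t}}
\le K\left(\frac{q+1}{M}\right)^t\le\frac1\lambda .
\end{equation}

Next, consider the family
\[
\F=\{T\subseteq[q+1]:\ T\text{ is negative and }S\cup x_T\text{ is feasible}\}.
\]
With probability $1$ it contains the empty set, so $|\F|\geq 1$. Call an index
\emph{heavy} if it belongs to at least $|\F|/(\lambda+1)$ members of $\F$. On $G$,
every member of $\F$ has size less than $t$, because subsets of feasible sets are
feasible. Counting the pairs $(i,T)$ with $i\in T\in\F$ then shows that at most
$t(\lambda+1)\le2t\lambda$ indices are heavy. Permuting the $q+1$ examples preserves
their joint distribution and the event $G$, and permutes the heavy indices.
Therefore
\begin{equation}
\label{eq:heavy}
\Pr[\,G\text{ holds and }q+1\text{ is heavy}\,]\le\frac{2t\lambda}{q+1}
\le\frac1\lambda .
\end{equation}

Finally, suppose that $G$ holds and $y_{q+1}=-1$. Then exactly $Z(S)$ members of
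$\F$ omit $q+1$, and exactly $Z(S\cup\{x_{q+1}\})$ members contain it. If also
$x_{q+1}\in R_S$, then
\[
|\F|=Z(S)+Z(S\cup\{x_{q+1}\})\le(\lambda+1)\,Z(S\cup\{x_{q+1}\}),
\]
so $q+1$ is heavy. The lemma follows by adding \eqref{eq:G} and \eqref{eq:heavy}.
\end{proof}

\begin{lemma}
\label{lem:list}
Let $c\in C$ satisfy $D_-(c)=0$, and fix $A\subseteq c$ with
$D_+(A)\ge1/\lambda$. With probability at least $1/3$, the procedure of
Fig.~\ref{fig:list} outputs a rule $R$ with
\[
D_+(R\cap A)\ge D_+(A)/2\qquad\text{and}\qquad D_-(R)\le8/\lambda .
\]
\end{lemma}

\begin{proof}
Call an example $(x,y)$ of $P$ a \emph{hit} if $x\in A$ and $y=+1$. The expected
number of hits is at least $2s$. By Fact~\ref{fact:chernoff}(a), there are at least
$s$ hits with probability at least $1-e^{-6}$. Condition on the positions of the
hits, and assume that there are at least $s$. The points $u_1,\dots,u_s$ of the
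first $s$ hits are then independent of $(N,Q)$, and are i.i.d.\ from the
distribution $\nu$ given by $\nu(Y)=D_+(Y\cap A)/D_+(A)$. Let
$S_j=\{u_1,\dots,u_j\}$. The list contains $R_{S_j}$ for each $0\le j<s$.

Since $S_s\subseteq c$, inequality \eqref{eq:range} gives, with probability $1$,
\[
\lambda^{3t}\ge Z(S_0)\ge Z(S_1)\ge\dots\ge Z(S_s)\ge1 .
\]
If $u_{j+1}\notin R_{S_j}$, then $Z(S_{j+1})<Z(S_j)/\lambda$. This can happen for
at most $3t$ values of $j$. As $u_{j+1}$ is independent of $(N,Q,S_j)$,
\[
\sum_{j=0}^{s-1}\E\bigl[\nu(X\setminus R_{S_j})\bigr]
=\sum_{j=0}^{s-1}\Pr[u_{j+1}\notin R_{S_j}]\le3t=\frac s8 .
\]

Choose $J\in\{0,\dots,s-1\}$ uniformly and independently, and let $R=R_{S_J}$. Then
$\E[\nu(X\setminus R)]\le1/8$. The set $S_J\subseteq c$ is independent of $(N,Q)$,
so Lemma~\ref{lem:neg} gives $\E[D_-(R)]\le2/\lambda$. By Markov's inequality, each
of the events $\nu(R)<1/2$ and $D_-(R)>8/\lambda$ has probability at most $1/4$.
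Removing the conditioning, the list contains a suitable rule with probability at
least $(1-e^{-6})/2\ge1/3$.
\end{proof}

\subsection{From Few $t$-Sets to Reliable Learning}
\label{sec:main}

We now prove the general learning theorem. Disjunctions require no extra work, so
we include them in the statement. Taking $m=1$ gives a learner for $C$ itself.

\begin{theorem}
\label{thm:main}
Let $C$ be a concept class with at most $K$ $t$-sets. Given a consistency algorithm
for $C$, the class $\OR_m(C)$ can be positive reliably learned with the following
guarantees.
\begin{enumerate}
\item The learner makes $(m/\eps)^{O(t)}\log^2(1/\delta)$ calls to the consistency
algorithm, each on at most $tK^{1/t}(m/\eps)^{O(1)}$ points. Its remaining work per
call is polynomial in this number of points, $n$ and $\log (B+1)$.
\item The learner uses $tK^{1/t}(m/\eps)^{O(1)}\log(1/\delta)$ examples.
\item The hypothesis is deterministic, and evaluating it at a point takes
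$(m/\eps)^{O(t)}$ calls of the same size.
\end{enumerate}
All implied constants are absolute.
\end{theorem}

\begin{proof}
Let $\gamma=\eps/m$ and $\lambda=\lceil40m/\eps^2\rceil$. Since $m/\eps\ge2$, we
have $\lambda=(m/\eps)^{O(1)}$.

\smallskip\noindent\textbf{Description of Algorithm.}
Start with $h=\emptyset$, and perform at most $\lambda$ rounds of the following
steps, using fresh examples each time.
\begin{enumerate}
\item Run the procedure of Fig.~\ref{fig:list} independently
$k=\lceil2\log(2\lambda/\delta)\rceil$ times, and merge the lists.
\item Using a new sample, compute estimates $\hat D_+(R\setminus h)$ and
$\hat D_-(R)$ for every rule $R$ in the merged list. Take the sample large enough
that, with probability at least $1-\delta/(2\lambda)$, all estimates are accurate to
within $1/\lambda$.
\item If some $R$ has $\hat D_+(R\setminus h)\ge\gamma/2-1/\lambda$ and
$\hat D_-(R)\le9/\lambda$, \emph{accept} one such $R$ and replace $h$ by $h\cup R$.
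Otherwise stop.
\end{enumerate}
The output is the final $h$.

\smallskip\noindent\textbf{Running Time and Sample Complexity.}
A merged list has $k\lambda^{O(t)}$ rules. By Fact~\ref{fact:chernoff}(b), Step~2
needs $O(\lambda^2(t\log\lambda+\log(1/\delta)))$ examples. Step~1 uses
$k(M+q+2s\lambda)$ examples, and $M=O(t\lambda^3K^{1/t})$. Summing over the rounds
gives the sample bound. Evaluating one rule at one point takes at most
$2\lambda^{3t}$ calls, each on at most $M+s+t$ points, and $h$ is a union of at most
$\lambda$ rules. This gives the other two bounds.

\smallskip\noindent\textbf{Generalization Error.}
Let $c^*\in\OR_m(C)$ attain $\opt^+$. It is a union of at most $m$ concepts
$c_i\in C$, and each has $D_-(c_i)=0$. Call a round \emph{good} if its estimates
are accurate and, in case $D_+(c^*\setminus h)>\eps$ at the start of the round, its
list contains a rule with
\begin{equation}
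\label{eq:goodrule}
D_+(R\setminus h)\ge\gamma/2\qquad\text{and}\qquad D_-(R)\le8/\lambda .
\end{equation}
Condition on all earlier rounds, which fixes $h$. If $D_+(c^*\setminus h)>\eps$,
then some set $A=c_i\setminus h$ has $D_+(A)>\gamma\ge1/\lambda$. By
Lemma~\ref{lem:list}, the merged list lacks a rule satisfying \eqref{eq:goodrule}
with probability at most $(2/3)^k\le\delta/(2\lambda)$. So with probability at
least $1-\delta$, every round that is executed is good. Assume this from now on.

Each accepted rule has $D_+(R\setminus h)\ge\gamma/2-2/\lambda\ge\gamma/4$ and
$D_-(R)\le10/\lambda$. Hence at most $4/\gamma$ rules are accepted, and
\[
\falsep(h)\le\frac4\gamma\cdot\frac{10}\lambda\le\eps .
\]
Since $4/\gamma<\lambda$, the algorithm ends with a round in which no rule is
accepted. A rule satisfying \eqref{eq:goodrule} would have passed the test in that
round. Therefore $D_+(c^*\setminus h)\le\eps$, and
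\[
\falsen(h)\le D_+(X\setminus c^*)+D_+(c^*\setminus h)\le\opt^++\eps . \qedhere
\]
\end{proof}

\begin{remark}
Disjunctions of literals have at most $2n$ $1$-sets, since each $1$-set is witnessed
by a literal that is true at that position only. So the case $t=1$ of
Theorem~\ref{thm:main} recovers the result of \citet{KT} that disjunctions are
positive reliably learnable in polynomial time.
\end{remark}

\section{Counting the $t$-Sets of Halfspaces}
\label{sec:halfspaces}

In this section we bound the number of $t$-sets of halfspaces and derive our
learning results. The bound uses the integrality of the examples, and makes no
reference to the weights.

\begin{theorem}
\label{thm:chow}
For every $t\ge1$, halfspaces over $\{0,\dots,B\}^n$ have at most $(tB+1)^n$
$t$-sets.
\end{theorem}

\begin{proof}
Following \citet{Chow}, we show that a $t$-set $I$ of $z_1,\dots,z_r$ is determined
by $\sum_{i\in I}z_i$. Write $I=\{i:\ell(z_i)>0\}$ with $\ell$ affine. Suppose that
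$J\ne I$ has size $t$ and the same sum. Then $I\setminus J$ and $J\setminus I$ are
nonempty, and have the same size and the same sum. Since $\ell$ is affine,
\[
\sum_{i\in I\setminus J}\ell(z_i)=\sum_{j\in J\setminus I}\ell(z_j).
\]
The left side is positive and the right side is not, a contradiction. Thus distinct
$t$-sets have distinct sums, and every sum lies in $\{0,\dots,tB\}^n$.
\end{proof}

Consistency for halfspaces amounts to finding an affine $\ell$ with $\ell\ge1$ on
the first list and $\ell\le0$ on the second. This is a linear program with integer
coefficients of magnitude at most $B$, so it is solvable in polynomial time. By
Theorems~\ref{thm:main} and~\ref{thm:chow}, for every $t\ge1$, disjunctions of $m$
halfspaces are positive reliably learnable with
\begin{align}
\text{running time}\quad&(m/\eps)^{O(t)}\,(tB+1)^{O(n/t)}\,
\poly(n,\log(B+1),\log(1/\delta)),\label{eq:time}\\
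\text{sample complexity}\quad&t\,(tB+1)^{n/t}\,(m/\eps)^{O(1)}\log(1/\delta).
\label{eq:samples}
\end{align}
Negating the labels and complementing the output gives a negative reliable learner
for conjunctions of $m$ halfspaces with the same bounds. Optimizing $t$ yields our
main result.

\begin{theorem}
\label{thm:halfspaces}
Let $L=\log(m/\eps)$, and suppose that $L\le n$. Over $\{0,\dots,B\}^n$,
disjunctions of $m$ arbitrary halfspaces can be positive reliably learned, and
conjunctions of $m$ arbitrary halfspaces can be negative reliably learned, in time
\[
2^{O\left(\sqrt{nL\log(1+Bn/L)}\right)}\cdot\poly(\log(1/\delta)).
\]
Over the Boolean cube this is at most
$2^{O(\sqrt{n\log n\log(m/\eps)})}\poly(\log(1/\delta))$.
\end{theorem}

\begin{proof}
Put $a=n/L\ge1$ and $b=\log(1+aB)$, so that $1\le b\le aB$. Take
$t=\lceil\sqrt{ab}\,\rceil$. Then $t\le2\sqrt{ab}\le2aB$, and hence
$tB+1\le2aB^2+1\le(1+aB)^3$. It follows that
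\[
tL+\frac nt\log(tB+1)\le2L\sqrt{ab}+\frac{3nb}{\sqrt{ab}}=5\sqrt{nLb}.
\]
Substitute this in \eqref{eq:time}. The factor $\poly(n,\log(B+1))$ is absorbed,
because $L\ge1$ and $b\ge\log(B+1)$.
\end{proof}

Over the cube, the remaining range $L>n$ is covered by $t=1$, which gives time
$\poly(m/\eps,\log(1/\delta))$. Note also that dividing $\eps$ by a constant changes
only the implied constants in \eqref{eq:time} and \eqref{eq:samples}.

\begin{corollary}
\label{cor:full}
For $\eps\ge2^{-n}$, the class of all halfspaces over $\{0,\dots,B\}^n$ can be fully
reliably learned in time
$2^{O(\sqrt{n\log(Bn)\log(1/\eps)})}\poly(\log(1/\delta))$.
\end{corollary}

\begin{proof}
We use the reduction of \citet{KKM}. Run the positive and negative reliable learners
with parameters $\eps/4$ and $\delta/2$. Let $U$ be the set on which the first
hypothesis is positive, and $V$ the set on which the second is negative. Predict
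$+1$ on $U\setminus V$, predict $-1$ on $V\setminus U$, and abstain elsewhere.

Suppose that both learners succeed. The error is at most
$D_-(U)+D_+(V)\le\eps/2$. If $c_+,c_-$ are halfspaces with
$\falsep(c_+)=\falsen(c_-)=0$, then the probability of making a prediction is at
least
\begin{align*}
D_+(U)-D_+(V)+D_-(V)-D_-(U)&\ge D_+(c_+)+D_-(X\setminus c_-)-\eps\\
&=\Pr[x\in c_+]+\Pr[x\notin c_-]-\eps\\
&\ge\Pr[c_+(x)=c_-(x)]-\eps . \qedhere
\end{align*}
\end{proof}

When the labels are noiseless, the dependence on $1/\eps$ can be made polynomial.

\begin{corollary}
\label{cor:pac}
For $2\le m\le2^n$, intersections of $m$ arbitrary halfspaces over
$\{0,\dots,B\}^n$ can be PAC learned under every distribution in time
$2^{O(\sqrt{n\log(Bn)\log m})}\poly(1/\eps,\log(1/\delta))$.
\end{corollary}

\begin{proof}
If the labels are given by such an intersection, then the negative reliable learner
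with error parameter $1/8$ has total error at most $1/4$, under every distribution
on $X$. The boosting theorem of \citet{Schapire} converts any such learner into a
PAC learner. The resulting running time is polynomial in $1/\eps$, $\log(1/\delta)$
and the time needed to run the original learner and evaluate its hypotheses.
\end{proof}

\section{Trading off Running Time and Sample Complexity}
\label{sec:tradeoff}

\citet{KT} used tradeoffs between the degree and weight of polynomials to learn
DNFs reliably from fewer examples, at the price of more time. They asked whether
majorities admit similar polynomials. We do not construct such polynomials, but we
obtain the learning result they would yield, and we obtain it for disjunctions of
arbitrary halfspaces.

\begin{theorem}
\label{thm:tradeoff}
Let $L=\log(m/\eps)$, let $\sqrt{nL\log n}\le d\le n$, and let $\delta$ be constant.
Over the Boolean cube, disjunctions of $m$ halfspaces can be positive reliably
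learned in time $2^{O(d)}$ from $n^{O(nL/d)}$ examples. The same bounds hold for
negative reliable learning of conjunctions of $m$ halfspaces and, with $m=1$, for
fully reliable learning of halfspaces.
\end{theorem}

\begin{proof}
The hypothesis implies $L\le n$, and hence $d\ge\sqrt{nL}\geq L$. Take
$t=\lceil d/L\rceil$, so that $d/L\le t\le2d/L\le2n$. Then $(m/\eps)^t\le2^{2d}$ and
$(t+1)^{n/t}=n^{O(nL/d)}$. Since $(nL/d)\log n\le d$, the running time
\eqref{eq:time} is $2^{O(d)}$. Since $nL/d\ge L\ge1$, the sample complexity
\eqref{eq:samples} is $n^{O(nL/d)}$. For fully reliable learning, apply the
reduction in the proof of Corollary~\ref{cor:full}.
\end{proof}

\section{Limitations}
\label{sec:limits}

\subsection{On the Exponent}

A \emph{statistical query} algorithm \citep{Kearns} sees no examples. It submits
functions $\phi:X\times\moo\to[-1,1]$, and receives $\E_D[\phi]$ up to an adversarial
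error of at most $\tau$, the tolerance. Our algorithm works with individual
examples, so the next theorem does not formally apply to it. We offer the theorem as
evidence that $n$, $\log(1/\eps)$ and $\log B$ all belong under the square root.

\begin{theorem}
\label{thm:sq}
Let $n$ be sufficiently large, and let $2^{-n/300}\le\eps\le1/\max\{n,B+1\}$.
Suppose that a statistical query algorithm positive reliably learns halfspaces over
$\{0,\dots,B\}^n$ to error $\eps$, with probability at least $2/3$, using $k$
queries of tolerance $\tau$. Then
\[
k/\tau^2\ge2^{\Omega\left(\sqrt{n\log(B+1)\log(1/\eps)}\right)} .
\]
\end{theorem}

\begin{proof}
Let $L=\log(1/\eps)$ and $b=\log(B+1)$, so that $1\le b\le L\le n/300$. Choose a
prime $p\in[\eps^{-1/5},2\eps^{-1/5}]$, which is odd for large $n$, and put
$r=\lfloor\sqrt{nb/(2L)}\rfloor$. Then $12\le r\le\sqrt n\le\eps^{-1/2}$. For large
$n$ we also have $9rp^2\le36\eps^{-9/10}\le1/\eps$.

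Encode $z\in\{0,\dots,p-1\}^r$ by writing the numbers $z_i$ and $z_iz_j$
($i\le j$) in base $B+1$. There are at most $r^2$ such numbers, and each takes
$\lceil2\log p/b\rceil\le2L/b$ digits. Padding with zeros gives a point
$x(z)\in X$. Every polynomial of degree at most two in $z$ is an affine function of
$x(z)$.

For each of the $p^{r-1}$ vectors $v\in\{0,\dots,p-1\}^r$ with $v_1=1$, let
$f_v(z)=+1$ if $v\cdot z \bmod p$ lies in $\{1,\dots,(p-1)/2\}$, and let
$f_v(z)=-1$ otherwise. Let $D^v$ be the distribution of $(x(z),f_v(z))$ for uniform
$z$. Positive examples have probability at least $1/3$, and the integer $v\cdot z$
takes at most $rp^2$ values. So some value $j$ with label $+1$ has probability at
least $1/(3rp^2)\ge3\eps$. The inequality $1/2-(v\cdot z-j)^2>0$ defines a
halfspace in $x(z)$ that has no false positives and has mass at least $3\eps$. Any
hypothesis $h$ that succeeds on $D^v$ therefore satisfies
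\begin{equation}
\label{eq:corr}
D^v_+(h)-D^v_-(h)\ge2\eps-\eps=\eps .
\end{equation}

We finish with the standard orthogonality argument \citep{BFJKMR}. Distinct vectors
$v$ are linearly independent modulo $p$, so the variables $f_v(z)$ are pairwise
independent, with mean $-1/p$. The functions $g_v=f_v+1/p$ are thus orthogonal, with
$\E[g_v^2]\le1$. By Bessel's inequality,
\begin{equation}
\label{eq:bessel}
\sum_v\bigl(\E_z[\psi(x(z))\,g_v(z)]\bigr)^2\le1
\qquad\text{for every }\psi:X\to[-1,1].
\end{equation}
Let $D^0$ have the same marginal on $X$ and an independent label of mean $-1/p$.
Every query has the form $\phi(x,y)=\phi_0(x)+y\phi_1(x)$ with $|\phi_1|\le1$, and
$\E_{D^v}[\phi]-\E_{D^0}[\phi]=\E_z[\phi_1(x(z))g_v(z)]$. Let the oracle for $D^v$
answer $\E_{D^0}[\phi]$ whenever the tolerance permits.

Fix the algorithm's coins, and let $h$ be its output when all answers come from
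$D^0$. By \eqref{eq:bessel}, the run on $D^v$ is identical for all but $k/\tau^2$
vectors $v$. Next let $\psi$ be the $0/1$ indicator of $h$. Since $g_v\ge f_v$,
inequality \eqref{eq:corr} implies $\E_z[\psi(x(z))g_v(z)]\ge\eps$. By
\eqref{eq:bessel}, $h$ succeeds for at most
$\eps^{-2}\le p^{10}\le p^{r-1}/3$ vectors $v$. Averaging over the coins gives
$k/\tau^2+p^{r-1}/3\ge2p^{r-1}/3$. Hence
$k/\tau^2\ge p^{r-1}/3=2^{\Omega(rL)}=2^{\Omega(\sqrt{nbL})}$.
\end{proof}

\subsection{On Real Inputs}

Theorem~\ref{thm:chow} has no analogue over $\reals^n$. Consider the points
$(z,z^2,\dots,z^n)$ for $z\in[r]$, and let $I\subseteq[r]$ have size $t\le n/2$. The
polynomial $1/2-\prod_{i\in I}(z-i)^2$ is an affine function of the point, and on
$[r]$ it is positive exactly on $I$. This sequence therefore has $\binom rt$
$t$-sets, which is unbounded in $r$. Our method needs no bound on the precision of
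the weights, but it does need one on the precision of the examples.

\section{Discussion}
\label{sec:discussion}

We have shown that a consistency algorithm and a bound on the number of $t$-sets
suffice for reliable learning. As a result, the $2^{\tilde O(\sqrt n)}$ bounds of
\citet{KT} for majorities and their disjunctions hold for arbitrary halfspaces over
the cube, even though some of these halfspaces have linear one-sided approximate
degree. One-sided polynomials keep two advantages. They give faster algorithms when
the total weight is much smaller than $n$, and those algorithms are
attribute-efficient, which ours is not.

Three questions remain open. Can halfspaces over $\reals^n$ be reliably learned in
time $2^{\tilde O(\sqrt n)}$, with only polynomial dependence on the bit length of
the examples? Can the factor $\sqrt{\log n}$ between the exponents of
Theorems~\ref{thm:halfspaces} and~\ref{thm:sq} on the cube be removed? Finally,
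Theorem~\ref{thm:sq} requires $\eps\le1/n$. Is time $2^{o(\sqrt n)}$ possible for
constant $\eps$?

\begin{thebibliography}{99}

\bibitem[Alman et~al.(2026)]{APS}
J.~Alman, S.~Patel, and R.~A. Servedio.
Learning functions of halfspaces. arXiv:2603.08700, 2026.

\bibitem[Balogh et~al.(2015)]{BMS}
J.~Balogh, R.~Morris, and W.~Samotij.
Independent sets in hypergraphs. \emph{J. Amer. Math. Soc.}, 28, 2015.

\bibitem[Blum et~al.(1994)]{BFJKMR}
A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich.
Weakly learning DNF and characterizing statistical query learning using Fourier
analysis. In \emph{STOC}, 1994.

\bibitem[Chow(1961)]{Chow}
C.~K. Chow. On the characterization of threshold functions.
In \emph{Symposium on Switching Circuit Theory and Logical Design}, 1961.

\bibitem[Diakonikolas et~al.(2024)]{DRZ}
I.~Diakonikolas, L.~Ren, and N.~Zarifis.
Reliable learning of halfspaces under Gaussian marginals. arXiv:2411.11238, 2024.

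\bibitem[Diakonikolas et~al.(2026)]{DIKM}
I.~Diakonikolas, G.~Iakovidis, D.~M. Kane, and M.~Ma.
Gaussian partitioning for reliable learning of multi-index models.
arXiv:2611.05264, 2026.

\bibitem[Esfandiari and Hajiaghayi(2026)]{EH}
H.~Esfandiari and M.~Hajiaghayi.
Subexponential-time agnostic learning of halfspace compositions.
arXiv:2612.42369, 2026.

\bibitem[H{\aa}stad(1994)]{Hastad}
J.~H{\aa}stad. On the size of weights for threshold gates.
\emph{SIAM J. Discrete Math.}, 7, 1994.

\bibitem[Haussler et~al.(1994)]{HLW}
D.~Haussler, N.~Littlestone, and M.~K. Warmuth.
Predicting $\{0,1\}$-functions on randomly drawn points.
\emph{Information and Computation}, 115, 1994.

\bibitem[Kalai et~al.(2012)]{KKM}
A.~T. Kalai, V.~Kanade, and Y.~Mansour.
Reliable agnostic learning. \emph{J. Comput. System Sci.}, 78, 2012.

\bibitem[Kanade and Thaler(2014)]{KT}
V.~Kanade and J.~Thaler. Distribution-independent reliable learning.
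In \emph{COLT}, 2014. arXiv:1402.5164.

\bibitem[Kearns(1998)]{Kearns}
M.~Kearns. Efficient noise-tolerant learning from statistical queries.
\emph{J. ACM}, 45, 1998.

\bibitem[Klivans and Sherstov(2007)]{KS}
A.~R. Klivans and A.~A. Sherstov.
Unconditional lower bounds for learning intersections of halfspaces.
\emph{Machine Learning}, 69, 2007.

\bibitem[Lu(2026)]{Lu}
S.~Lu. Learning intersections of two halfspaces. arXiv:2612.19653, 2026.

\bibitem[Patel and Vempala(2026)]{PV}
S.~Patel and S.~S. Vempala.
Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.

\bibitem[Saxton and Thomason(2015)]{ST}
D.~Saxton and A.~Thomason. Hypergraph containers. \emph{Invent. Math.}, 201, 2015.

\bibitem[Schapire(1990)]{Schapire}
R.~E. Schapire. The strength of weak learnability. \emph{Machine Learning}, 5, 1990.

\bibitem[Tiegel(2024)]{Tiegel}
S.~Tiegel. Improved hardness results for learning intersections of halfspaces.
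In \emph{COLT}, 2024.

\end{thebibliography}

\end{document}
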